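# Integration of Fenchel Subdifferentials by Translating a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Martínez-Legaz's formula, which recovers a lower semicontinuous convex function on $\mathbb{R}^n$, on the closure of its domain, from a selection of its subdifferential and its value at one relative interior point of the domain. The proof evaluates a single inequality at two opposite vectors. The same computation gives his formula for ε-subgradients on locally convex spaces, under his condition $m\varepsilon_m\to0$ on the errors.

**Keywords** Convex functions · Fenchel subdifferential · Integration formula · ε-subdifferential

**Mathematics Subject Classification (2020)** 26B25

## 1 Introduction

To integrate the Fenchel subdifferential of a convex function is to reconstruct the function from its subgradients. Rockafellar [5] did this for lower semicontinuous (l.s.c.) proper convex functions by means of a supremum over all finite chains in the graph of the subdifferential; a recent proof that the subdifferential determines such a function on a Banach space, up to a constant, is due to M. Konstantinov and N. Zlateva [2]. J.E. Martínez-Legaz [4, Theorem 1] showed that in $\mathbb{R}^n$ much less information is needed. Starting from a relative interior point of the domain, it suffices to use equally spaced points of a segment and one arbitrary subgradient at each of them. His proof telescopes subgradient inequalities, a technique that he credits to P. Kocourek [1]. One can also reach his formula through integration theory, by writing a one variable convex function as the integral of its right derivative [6, Corollary 24.2.1] and studying the Riemann sums of a possibly unbounded monotone function. Integral representations for wider classes of functions are given by M. Lassonde [3].

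The simplest earlier proof of the formula that we know is the one in [4]. It treats two systems of inequalities with different index ranges. These bound two different sums, which have to be reconciled after passing to the limit. In this note we translate the whole grid by one step in each direction, letting it leave the segment at the initial point. A single inequality then bounds the sum in the formula on both sides, and the theorem follows by squeezing. The telescoping idea remains that of [1, 4]. What we contribute is a more economical way to use it, in a proof that was already short.

Our notation is that of [6]. For a proper convex function $f$ on $\mathbb{R}^n$ we use two elementary facts, neither of which involves subgradients:

(a) If $x_0\in\operatorname{ri}\operatorname{dom}f$ and $x\in\operatorname{cl}\operatorname{dom}f$, then $[x_0,x[\,\subseteq\operatorname{ri}\operatorname{dom}f$ [6, Theorem 6.1].

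(b) At each point of $\operatorname{ri}\operatorname{dom}f$, the function $f$ is continuous relative to the affine hull of $\operatorname{dom}f$ [6, Theorem 10.1].

Section 2 contains the proof and compares it with the original one. Section 3 applies the same computation to ε-subdifferentials.

## 2 Integration of a Selection of the Subdifferential on $\mathbb{R}^n$

The following is the main theorem of [4], with its original hypotheses. The sums in it are well defined by (a), and the value $f(x)=+\infty$ is allowed.

**Theorem 1** [4, Theorem 1] *Suppose that $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is convex and l.s.c., that $x_0\in\operatorname{ri}\operatorname{dom}f$, and that $s(y)\in\partial f(y)$ for every $y\in\operatorname{ri}\operatorname{dom}f$. Given $x\in\operatorname{cl}\operatorname{dom}f$ and $m\ge2$, set*

$$
x_{m,i}:=x_0+\frac im(x-x_0),\qquad S_m:=\frac1m\Big\langle x-x_0,\sum_{i=0}^{m-1}s(x_{m,i})\Big\rangle .
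$$

*Then*

$$
f(x)=f(x_0)+\lim_{m\to\infty}S_m=f(x_0)+\sup_m S_m. \tag{1}
$$

*Proof* By the definition of a subgradient, every $u\in\mathbb{R}^n$ satisfies

$$
\Big\langle u,\sum_{i=0}^{m-1}s(x_{m,i})\Big\rangle\le\sum_{i=0}^{m-1}\big(f(x_{m,i}+u)-f(x_{m,i})\big). \tag{2}
$$

Let $h:=(x-x_0)/m$. For $u=\pm h$ the left side is $\pm S_m$ and the right side telescopes, so

$$
f(x-h)-f(x_0-h)\;\le\;S_m\;\le\;f(x)-f(x_0). \tag{3}
$$

As $m\to\infty$, we have $\liminf f(x-h)\ge f(x)$ by lower semicontinuity and $f(x_0-h)\to f(x_0)$ by (b). Thus $S_m$ tends to $f(x)-f(x_0)$ and never exceeds it, which is (1). □

Infinite values cause no difficulty in the telescoping. By (a), the numbers $f(x_{m,0}),\dots,f(x_{m,m-1})$ are finite, and these are the only ones subtracted in (2). The last of them is $f(x-h)$. The two values that may be infinite, $f(x)$ and $f(x_0-h)$, occur in different telescoping sums, each with a plus sign.

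Inequality (2) is the easy half of the sum rule: the vector $\sum_i s(x_{m,i})$ is a subgradient at $0$ of the function $F(u):=\sum_i f(x_{m,i}+u)$. Inequality (3) is then the classical fact that a slope of a convex function lies between its backward and forward differences,

$$
F(0)-F(-h)\le S_m\le F(h)-F(0).
$$

Both bounds can be attained for every $m$. For $f=|\cdot|$ on $\mathbb{R}$, $x_0=0$ and $x=1$, the choice $s(0)=1$ gives the upper bound $S_m=1$, and the choice $s(0)=-1$ gives the lower bound $S_m=1-2/m$.

The upper bound in (3) is inequality (3) of [4], so the difference between the two proofs lies in the lower bound. In [4] the backward inequalities stop at $i=1$ and therefore estimate a truncated sum. The missing term is then restored by a separate computation with lower limits [4, (4)–(6)]. Here the test point $x_0-h$ makes the second system, the truncated sum and that computation unnecessary.

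In exchange we use (b), which [4] does not need. Only the inequality $\limsup f(x_0-h)\le f(x_0)$ matters, and it comes directly from the definition of convexity. Since $x_0\in\operatorname{ri}\operatorname{dom}f$ and $x$ lies in the affine hull of $\operatorname{dom}f$, there is a positive integer $k$ with $z:=x_0-(x-x_0)/k\in\operatorname{dom}f$. For $m\ge k$,

$$
f(x_0-h)\le f(x_0)+\frac km\big(f(z)-f(x_0)\big).
$$

## 3 Integration of ε-Subgradients on Locally Convex Spaces

Let $X$ be a real locally convex space with dual $X^*$, let $f:X\to\mathbb{R}\cup\{+\infty\}$, and let $\varepsilon\ge0$. We write $y^*\in\partial_\varepsilon f(y)$ when $y^*\in X^*$, the value $f(y)$ is finite, and

$$
\langle u,y^*\rangle\le f(y+u)-f(y)+\varepsilon\qquad\forall u\in X.
$$

In this setting the segment may admit no extension beyond $x_0$ inside the domain, so we translate only the inner points of the grid. The next result contains [4, Theorem 3], where $f$ is also assumed to be convex and both formulas are stated for $\partial f(x_0)\ne\emptyset$.

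**Theorem 2** *Suppose that $f:X\to\mathbb{R}\cup\{+\infty\}$ is l.s.c., that $x_0,x\in\operatorname{dom}f$, and that $\varepsilon_m\ge0$ satisfy $m\varepsilon_m\to0$. With $x_{m,i}$ as in Theorem 1, suppose that $s_{m,i}\in\partial_{\varepsilon_m}f(x_{m,i})$ for $m\ge2$ and $1\le i\le m-1$, and set*

$$
T_m:=\frac1m\Big\langle x-x_0,\sum_{i=1}^{m-1}s_{m,i}\Big\rangle .
$$

*Then $f(x)=f(x_0)+\lim_{m\to\infty}T_m$. If, in addition, $x^*\in\partial f(x_0)$, then*

$$
f(x)=f(x_0)+\sup_m\Big\{T_m+\frac1m\langle x-x_0,x^*\rangle-(m-1)\varepsilon_m\Big\}. \tag{4}
$$

*Proof* For every $u\in X$,

$$
\Big\langle u,\sum_{i=1}^{m-1}s_{m,i}\Big\rangle\le\sum_{i=1}^{m-1}\big(f(x_{m,i}+u)-f(x_{m,i})\big)+(m-1)\varepsilon_m .
$$

Taking $u=\pm h$, where $h:=(x-x_0)/m$, gives

$$
f(x-h)-f(x_0)-(m-1)\varepsilon_m\le T_m\le f(x)-f(x_0+h)+(m-1)\varepsilon_m. \tag{5}
$$

Lower semicontinuity at $x$ and at $x_0$ now yields $T_m\to f(x)-f(x_0)$. The expression in braces in (4) has the same limit. It never exceeds that limit, by (5) and the inequality $\langle h,x^*\rangle\le f(x_0+h)-f(x_0)$. This proves (4). □
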